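\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Est}{\mathsf{Est}}
\allowdisplaybreaks

\begin{document}
\title{Secure Joint Communication and Sensing\\ with a Random Code Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"unl\"u, Bloch, Schaefer, and Yener determined the strong secrecy-distortion region of physically-degraded and reversely-physically-degraded joint communication and sensing channels with finite alphabets, independent and identically distributed states known at the respective receivers, and perfect output feedback. Their proof combines random binning, key generation, a one-time pad, and block Markov coding. We give a short, self-contained proof that uses none of these. The transmitter holds a table of independent random input symbols, indexed by the message and the past outputs of the legitimate receiver, and sends the symbol it looks up. One application of Jensen's inequality bounds the leakage. This settles the physically-degraded case, and the same code applied to blocks of symbols settles the reversed case. No auxiliary random variable is needed to describe either region. We also show that the bounds on the auxiliary alphabet in the original statements do not hold as printed.
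\end{abstract}

\section{Introduction}\label{sec:intro}
In joint communication and sensing (JCAS), one waveform carries data and probes the environment. Kobayashi, Caire, and Kramer \cite{KCK} modeled this by a state-dependent channel whose transmitter estimates the state from feedback. Since a probed target may also listen to the data, G\"unl\"u, Bloch, Schaefer, and Yener \cite{GBSY} added an eavesdropper. Their main result is the exact trade-off between rates and distortions, under strong secrecy and perfect output feedback, for physically-degraded and reversely-physically-degraded channels.

The known proofs follow the plan of Ahlswede and Cai \cite{AC}, who found the corresponding secrecy capacities without states or sensing. A key is extracted from the feedback of one block. In the next block, it encrypts one part of the message, while a wiretap code protects another part. In \cite{GBSY} this plan is carried out with the output statistics of random binning \cite{OSRB}, and the journal version \cite{GBSYjournal} supplies the analysis of leakage across blocks. Key-based schemes also underlie the extension to generalized feedback \cite{BPS} and recent work on secure JCAS \cite{GuoBloch,Survey}. For Gaussian channels, the Schalkwijk--Kailath scheme is known to give secrecy without a key \cite{GBP}.

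We show that no key has to be extracted in the model of \cite{GBSY}. Our encoder is $X_i=F(M,Y_1^{i-1})$, where $M$ is the message, $Y_1$ is the legitimate output, and the entries of the table $F$ are independent and identically distributed (i.i.d.). No entry is read twice. Averaged over $F$, the transmission is therefore exactly i.i.d., which takes care of reliability and distortion. For secrecy, we average the eavesdropper's likelihood ratio over the entries that were not read. Both the wiretap-coding rate and the key rate of the earlier proofs come out of this one computation. Besides basic properties of entropy, we use only the law of large numbers and the inequalities of Markov, Jensen, and Fano.

The regions are those of \cite{GBSY}, and their rate expressions go back to \cite{AC}. Only one clause of the theorems in \cite{GBSY} is not recovered, namely the bound on the size of an auxiliary alphabet. That clause is false as printed (Section~\ref{sec:examples}), and we replace it by showing that the auxiliary variable can be taken equal to the channel input.

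Our tools also have precedents. Random code trees are standard for reliable communication with feedback \cite{Kramer,TM}. Deriving secrecy from channel resolvability, with a fractional-moment bound, follows Hayashi \cite{Hayashi}, and the use of Jensen's inequality given the transmitted codeword follows Hou and Kramer \cite{HouKramer}. Sorting paths by the time at which they leave a distinguished path is the spine decomposition of branching processes \cite{LPP,Lyons}. Letting one message randomize another goes back to \cite{CK}. Resolvability with feedback was studied in \cite{BPT}, where the output fed back is the one being approximated and feedback does not lower the rate needed. Our converse is a shortened form of the one for \cite[Proposition~4]{GBSY}. What we add is the observation that a plain random code tree is already secure at the required rates, together with its proof. We have not found this argument in the literature.

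\section{Problem Definition}\label{sec:problem}
All alphabets are finite, logarithms are natural, rates are nonnegative, $[a]^+=\max\{a,0\}$, and $H_b$ is the binary entropy function.

A JCAS channel consists of i.i.d.\ states $(S_{1,i},S_{2,i})\sim P_{S_1S_2}$ and a memoryless law $P_{Y_1Y_2|S_1S_2X}$. The legitimate receiver and the eavesdropper observe, respectively,
\begin{align*}
B=(Y_1,S_1),\qquad E=(Y_2,S_2).
\end{align*}
We write $W(b,e|x)=P_{S_1S_2}(s_1,s_2)P_{Y_1Y_2|S_1S_2X}(y_1,y_2|s_1,s_2,x)$. The message $M=(M_1,M_2)$ is uniform on $\mathcal M=\mathcal M_1\times\mathcal M_2$ and independent of the states. The encoder chooses $X_i$ from $(M,Y_1^{i-1},Y_2^{i-1})$, possibly using private randomness. The decoder computes $\widehat M$ from $B^n$, and the transmitter computes state estimates $\widehat S_1^n,\widehat S_2^n$ from $(X^n,Y_1^n,Y_2^n)$. Bounded distortion metrics $d_1,d_2$ are given.

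\begin{definition}[\cite{GBSY}]\label{def:region}
A tuple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} if for every $\delta>0$ some code of some length $n$ satisfies, for $j=1,2$,
\begin{align}
&\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,\qquad I(M_2;E^n)\le\delta,\label{eq:code}\\
&\tfrac1n\textstyle\sum_{i=1}^n\Ex[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta.\label{eq:dist}
\end{align}
The closure of the set of achievable tuples is $\mathcal R_{\rm PS,POF}$ (partial secrecy, perfect output feedback).\hfill$\lozenge$
\end{definition}

Here $I(M_2;E^n)=I(M_2;Y_2^n|S_2^n)$, because the states are independent of the message. For $(X,B,E)\sim P_XW$ we similarly have $I(X;B)=I(X;Y_1|S_1)$. As in \cite{KCK,GBSY}, define
\begin{align}
\Est_j(x,y_1,y_2)&\in\mathop{\rm argmin}_{\hat s}\sum_{s}P_{S_j|XY_1Y_2}(s|x,y_1,y_2)\,d_j(s,\hat s),\label{eq:est}\\
\Delta_j(P_X)&=\Ex\big[d_j(S_j,\Est_j(X,Y_1,Y_2))\big].\nonumber
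\end{align}
The estimator depends only on $W$ and $d_j$, so $\Delta_j$ is linear in $P_X$. Hence any code that applies \eqref{eq:est} letter by letter has distortions $\Delta_j(\bar P)$, where
\begin{align*}
\bar P=\frac1n\sum_{i=1}^nP_{X_i}
\end{align*}
is its \emph{average input distribution}. For achievability, we may thus forget sensing and control $\bar P$ instead.

\begin{definition}\label{def:Pach}
A \emph{feedback wiretap channel} is any discrete memoryless channel $W(b,e|x)$ together with a function $Y$ of the output $B$. A pair $(R_1,R_2)$ is \emph{$P_X$-achievable} if for every $\delta>0$ some code with a deterministic encoder $X_i=f(M,Y^{i-1})$ satisfies \eqref{eq:code} and $\|\bar P-P_X\|_1\le\delta$.\hfill$\lozenge$
\end{definition}

\begin{remark}\label{rem:dist}
A JCAS channel is a feedback wiretap channel with $Y=Y_1$. By the above, if $(R_1,R_2)$ is $P_X$-achievable, then $(R_1,R_2,D_1,D_2)$ is achievable whenever
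\begin{align}
D_j\ge\Delta_j(P_X)\qquad\text{for } j=1,2.\label{eq:D}
\end{align}
\end{remark}

\section{Bounds for JCAS with Partial Secrecy}\label{sec:partial}
The following three bounds are proved in Section~\ref{sec:proofs}. The physically-degraded case needs only the first and the third.

\begin{proposition}[Inner Bound]\label{prop:tree}
For every feedback wiretap channel and every $P_X$, the pair $(R_1,R_2)$ is $P_X$-achievable if
\begin{align*}
R_1+R_2\le I(X;B),\qquad R_2\le\big[I(X;B)-I(X;E)+H(Y|X,E)\big]^+.
\end{align*}
\end{proposition}

\begin{proposition}[Inner Bound on Blocks]\label{prop:block}
For every feedback wiretap channel and every $P_{UX}$, with $(U,X,B,E)\sim P_{UX}W$, the pair $(R_1,R_2)$ is $P_X$-achievable if
\begin{align*}
R_1+R_2\le I(X;B),\qquad R_2\le\big[I(X;B|U)-I(X;E|U)+H(Y|X,E)\big]^+.
\end{align*}
\end{proposition}

\begin{proposition}[Outer Bound]\label{prop:outer}
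For every JCAS channel, each tuple in $\mathcal R_{\rm PS,POF}$ satisfies, for some $P_X$, the bounds \eqref{eq:D} and
\begin{align}
R_1+R_2&\le I(X;Y_1|S_1),\label{eq:sum}\\
R_2&\le K(P_X)\triangleq H(Y_1,S_1|Y_2,S_2)-H(S_1|Y_1,Y_2,S_2,X).\label{eq:K}
\end{align}
\end{proposition}

Since $H(B|X,E)=H(Y_1|X,E)+H(S_1|Y_1,E,X)$, we have
\begin{align}
K(P_X)=I(X;B|E)+H(Y_1|X,E).\label{eq:Kid}
\end{align}

\begin{definition}[\cite{GBSY}]
A JCAS channel is \emph{physically-degraded} if $W=P_{B|X}P_{E|B}$, and \emph{reversely-physically-degraded} if $W=P_{E|X}P_{B|E}$.\hfill$\lozenge$
\end{definition}

\begin{theorem}[Physically-degraded Channels]\label{th:deg}
For a physically-degraded JCAS channel, $\mathcal R_{\rm PS,POF}$ is the union over all $P_X$ of the tuples satisfying \eqref{eq:D}, \eqref{eq:sum}, and \eqref{eq:K}. Deterministic encoders and the estimators \eqref{eq:est} suffice.
\end{theorem}
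\begin{IEEEproof}
The Markov chain $X-B-E$ gives $I(X;B|E)=I(X;B)-I(X;E)$. By \eqref{eq:Kid} and Remark~\ref{rem:dist}, Propositions~\ref{prop:tree} and~\ref{prop:outer} match.
\end{IEEEproof}

\begin{theorem}[Reversely-physically-degraded Channels]\label{th:rev}
For a reversely-physically-degraded JCAS channel, $\mathcal R_{\rm PS,POF}$ is the union over all $P_X$ of the tuples satisfying \eqref{eq:D}, \eqref{eq:sum}, and $R_2\le H(Y_1|Y_2,S_2)$. Deterministic encoders and the estimators \eqref{eq:est} suffice.
\end{theorem}
\begin{IEEEproof}
The Markov chain $X-E-B$ and \eqref{eq:Kid} give $K(P_X)=H(Y_1|X,E)=H(Y_1|E)$. By Remark~\ref{rem:dist}, Proposition~\ref{prop:block} with $U=X$ matches Proposition~\ref{prop:outer}.
\end{IEEEproof}

\begin{remark}\label{rem:V}
In \cite[Theorems~1 and~2]{GBSY}, the union is over $P_{VX}$ with $V-X-(B,E)$, and $V$ replaces $X$ in the rate bounds. These are the same regions as ours, with $V=X$ always optimal, because $I(V;B)\le I(X;B)$ and
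$H(S_1|Y_1,E,V)\ge H(S_1|Y_1,E,V,X)=H(S_1|Y_1,E,X)$.
\end{remark}

We also recover the inner bound \cite[Proposition~1]{GBSY} for general channels, without its constraint $R_1\le I(U;Y_1|S_1)$ and with no claim about alphabet sizes.

\begin{corollary}\label{cor:general}
For every JCAS channel and every $P_{UVX}$ with $U-V-X-(B,E)$, a randomized encoder achieves all tuples satisfying \eqref{eq:D} and
\begin{align*}
R_1+R_2\le I(V;B),\qquad R_2\le[I(V;B|U)-I(V;E|U)]^++H(Y_1|V,E).
\end{align*}
\end{corollary}
\begin{IEEEproof}
Apply Proposition~\ref{prop:block} to the channel from $V$ to $(B,E)$, with $U$ replaced by $V$ if the bracket vanishes. The encoder simulates $P_{X|V}$ at each time. If the average distribution of the $V_i$ is within $\delta$ of $P_V$, then that of the $X_i$ is within $\delta$ of $P_X$, which gives the distortions.
\end{IEEEproof}

\section{Bounds for JCAS with a Single Secure Message}\label{sec:single}
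Let $\mathcal R_{\rm POF}$ be the region of tuples $(R,D_1,D_2)$ obtained from Definition~\ref{def:region} when $|\mathcal M_1|=1$ and $R=R_2$. The next statement is \cite[Theorems~3 and~4]{GBSY}. Here the encoder does use private randomness.

\begin{theorem}\label{th:single}
For a physically-degraded or reversely-physically-degraded JCAS channel, $\mathcal R_{\rm POF}$ is the union over all $P_X$ of the tuples satisfying \eqref{eq:D} and $R\le\min\{K(P_X),\,I(X;Y_1|S_1)\}$. In the reversed case, $K(P_X)=H(Y_1|Y_2,S_2)$.
\end{theorem}
\begin{IEEEproof}
Take a code from Theorem~\ref{th:deg} or~\ref{th:rev} for the rates $(0,R)$, and let the encoder draw $M_1$ privately. The converse is Proposition~\ref{prop:outer} with $R_1=0$.
\end{IEEEproof}

\section{Two Ternary JCAS Channel Examples}\label{sec:examples}
Let $\nu=\min\{|\mathcal X|,|\mathcal Y_1||\mathcal S_1|,|\mathcal Y_2||\mathcal S_2|\}$. Theorems~1 and~2 of \cite{GBSY} also assert that the variable $V$ of Remark~\ref{rem:V} can be limited to $\nu+1$ and $\nu$ values, respectively. Remark~\ref{rem:V} shows that $|\mathcal X|$ values suffice. This section, which is not used in the proofs, explains why we do not claim the smaller bounds.

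\begin{lemma}
There is a physically-degraded channel whose region needs $|\mathcal V|>\nu+1$, and a reversely-physically-degraded channel whose region needs $|\mathcal V|>\nu$.
\end{lemma}
\begin{IEEEproof}
In both examples, $\mathcal X=\{0,1,2\}$, $S_1$ is constant, and the distortions are Hamming.

First let $Y_1=X$, and let $Y_2$ and $S_2$ be constant. Then $\nu+1=2$, but the achievable rate $R_1=\log3$ requires $|\mathcal V|\ge3$.

Next let $Y_2=X$, and let $S_2$ be a uniform bit. Let $Y_1=X$ if $X\ne2$, and $Y_1=S_2$ if $X=2$. This channel is reversely-physically-degraded, and $\nu=2$. We have $\Delta_2=(1-P_X(2))/2$ and $I(X;Y_1)=H(Y_1)-P_X(2)\log2$. At $D_2=1/4$, the largest rate $R_1$ is thus $\frac12\log2$, attained only by $P_X=(\frac14,\frac14,\frac12)$. To have $I(V;Y_1)=I(X;Y_1)$ we need $I(X;Y_1|V)=0$. The three distributions $P_{Y_1|X=x}$ are distinct, so $V$ must determine $X$, and $|\mathcal V|\ge3$.
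\end{IEEEproof}

\section{Proofs for Propositions~\ref{prop:tree}--\ref{prop:outer}}\label{sec:proofs}

\subsection{Inner Bound}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:tree}]
Discard all letters of probability zero, and put
\begin{align*}
C=I(X;B),\qquad \mu=I(X;E)-H(Y|X,E).
\end{align*}
Fix a small $\epsilon>0$. If $R_2>0$, take $\epsilon\le R_2/3$ and message sets of sizes
\begin{align*}
N_1=\lceil\exp(n(C-R_2+\epsilon))\rceil,\qquad N_2=\lceil\exp(n(R_2-3\epsilon))\rceil.
\end{align*}
The hypotheses give $C-R_2\ge R_1\geq0$ and $C-R_2\ge\mu$, so
\begin{align}
N_1\ge\exp(n([\mu]^++\epsilon)).\label{eq:N1}
\end{align}
If $R_2=0$, take $N_1=\lceil\exp(n(C-2\epsilon))\rceil$ and $N_2=1$, so that nothing can leak. In both cases, $\frac1n\log N_j\ge R_j-3\epsilon$ and $N_1N_2-1\le4\exp(n(C-2\epsilon))$.

\textbf{Code}: A \emph{node} is a pair $(m,y^{i-1})$ with $m\in\mathcal M$, $i\in[1:n]$, and $y^{i-1}\in\mathcal Y^{i-1}$. Give each node an independent label $F(m,y^{i-1})\sim P_X$, and transmit
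\begin{align*}
X_i=F(M,Y^{i-1}).
\end{align*}
Let $T=(M,X^n,B^n,E^n)$, and call the nodes $(M,Y^{i-1})$, $i\in[1:n]$, \emph{visited}. The joint law of $(F,T)$ is
\begin{align*}
\frac{P_F(f)}{N_1N_2}\prod_{i=1}^n\mathbf 1\{f(m,y^{i-1})=x_i\}\,W(b_i,e_i|x_i).
\end{align*}
The indicators fix the labels of $n$ distinct nodes and involve no other label. Therefore:
\begin{itemize}
\item[(i)] the triples $(X_i,B_i,E_i)$ are i.i.d.\ with law $P_XW$;
\item[(ii)] given $T$, the labels of the unvisited nodes are i.i.d.\ with law $P_X$.
\end{itemize}

\textbf{Reliability}: The decoder knows $Y^n$, and it looks for a unique $m$ with
\begin{align*}
\Lambda(m)\triangleq\prod_{i=1}^n\frac{P_{B|X}(B_i|F(m,Y^{i-1}))}{P_B(B_i)}>\exp(n(C-\epsilon)).
\end{align*}
By (i) and the law of large numbers, $M$ passes this test with probability tending to one. By (ii), $\Ex[\Lambda(m)|T]=1$ for $m\ne M$. By Markov's inequality and the union bound, some wrong message passes with probability at most $4\exp(-n\epsilon)$.

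\textbf{Secrecy}: Let $R_2>0$. Put $w(y,e|x)=P_{YE|X}(y,e|x)/P_E(e)$ and $c=\max_e1/P_E(e)$, so that
\begin{align}
\sum_xP_X(x)w(y,e|x)=P_{Y|E}(y|e),\qquad \sum_yw(y,e|x)\le c.\label{eq:w}
\end{align}
The eavesdropper's likelihood ratio is
\begin{align}
L\triangleq\frac{P_{E^n|M_2F}(E^n|M_2,F)}{\prod_{i}P_E(E_i)}
=\frac1{N_1}\sum_{m_1}\sum_{y^n}\prod_{i=1}^nw\big(y_i,E_i\,\big|\,F((m_1,M_2),y^{i-1})\big).\label{eq:L}
\end{align}
By (i), the denominator is the law of $E^n$. Hence
\begin{align}
I(M_2;E^n|F)\le I(M_2,F;E^n)=\Ex[\log L]\le\Ex\big[\log\Ex[L|T]\big],\label{eq:jensen}
\end{align}
where the last step is Jensen's inequality.

Condition on $T$. Each product in \eqref{eq:L} uses $n$ distinct nodes. By (ii) and \eqref{eq:w}, averaging turns its $i$-th factor into $P_{Y|E}(y_i|E_i)$ whenever the $i$-th node is unvisited. For $m_1\ne M_1$, all nodes are unvisited, so the sum over $y^n$ has mean $1$.

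For $m_1=M_1$, let $t\in[0:n-1]$ be the length of the longest common prefix of $y^{n-1}$ and $Y^{n-1}$. Exactly the first $t+1$ nodes are visited. With $G_i=w(Y_i,E_i|X_i)$, the product therefore has mean
\begin{align*}
G_1\cdots G_t\cdot w(y_{t+1},E_{t+1}|X_{t+1})\prod_{i=t+2}^nP_{Y|E}(y_i|E_i).
\end{align*}
By \eqref{eq:w}, its sum over all $y_{t+1},\dots,y_n$ is at most $c\,G_1\cdots G_t$. We conclude that
\begin{align}
\Ex[L|T]\le1+\frac c{N_1}\sum_{t=0}^{n-1}G_1\cdots G_t,\label{eq:spine}
\end{align}
where the empty product is $1$.

By (i), the $G_i$ are i.i.d. They take finitely many values, are positive almost surely, and satisfy $\Ex[\log G_1]=H(E)-H(Y,E|X)=\mu$. Thus $\frac1s\log\Ex[G_1^s]\to\mu$ as $s\downarrow0$, and we can fix $s\in(0,1]$ with
\begin{align*}
\Ex[G_1^s]\le\exp\big(s([\mu]^++\epsilon/2)\big).
\end{align*}
For $a_t\ge0$ we have $s\log(1+\sum_ta_t)\le\log(1+\sum_ta_t^s)\le\sum_ta_t^s$. Together with \eqref{eq:jensen}, \eqref{eq:spine}, and \eqref{eq:N1}, this gives
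\begin{align*}
I(M_2;E^n|F)\le\frac{c^s}{sN_1^s}\sum_{t=0}^{n-1}\big(\Ex[G_1^s]\big)^t\le\frac{c^sn}{s}\exp(-ns\epsilon/2)\to0.
\end{align*}

\textbf{Choice of the Table}: Let $\widehat P$ be the empirical distribution of $X^n$. The code with table $F$ has average input distribution $\bar P=\Ex[\widehat P|F]$, so $\Ex\|\bar P-P_X\|_1\le\Ex\|\widehat P-P_X\|_1\to0$ by (i). The error probability, the leakage, and $\|\bar P-P_X\|_1$ are nonnegative functions of $F$, and the mean of their sum tends to zero. For large $n$, some table makes all three at most $\delta$. Taking $\epsilon\le\delta/3$ completes the proof.
\end{IEEEproof}

\subsection{Inner Bound on Blocks}
We apply Proposition~\ref{prop:tree} to $k$ channel uses at a time. The input distribution is built from an ordinary channel code, so that the eavesdropper can learn little more about $U^k$ than the legitimate receiver does.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:block}]
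Let $0<\delta\le1/2$. We write $o(1)$ for quantities that vanish as $\delta\to0$, uniformly in $k$. Apply Proposition~\ref{prop:tree} to the channel $P_{B|U}$, with constant $E$ and $Y$, at the rates $(I(U;B),0)$. This gives a code without feedback, of some length $k$, with rate at least $I(U;B)-\delta$, error probability at most $\delta$, and average input distribution within $\delta$ of $P_U$.

Let $U^k$ be the codeword of a uniform message. Pass it memorylessly through $P_{X|U}$ and then through $W$ to obtain $(X^k,B^k,E^k)$. Fano's inequality, applied to the message and to $U^k$, gives
\begin{align*}
I(U^k;B^k)&\ge(1-\delta)k(I(U;B)-\delta)-H_b(\delta)\ge k(I(U;B)-o(1)),\\
I(U^k;E^k)-I(U^k;B^k)&\le H(U^k|B^k)\le H_b(\delta)+\delta k\log|\mathcal U|\le k\cdot o(1).
\end{align*}
By memorylessness, $I(X^k;B^k|U^k)$, $I(X^k;E^k|U^k)$, and $H(Y^k|X^k,E^k)$ are sums of $k$ single-letter terms, the $i$-th of which is linear in $P_{U_i}$. After division by $k$, they equal $I(X;B|U)$, $I(X;E|U)$, and $H(Y|X,E)$ up to $o(1)$. Also $I(X^k;B^k)=I(U^k;B^k)+I(X^k;B^k|U^k)$, and likewise for $E^k$ and for the single-letter variables. Hence, for some $\eta\ge0$ with $\eta=o(1)$,
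\begin{align*}
\tfrac1kI(X^k;B^k)&\ge I(X;B)-\eta,\\
\tfrac1k\big(I(X^k;B^k)-I(X^k;E^k)+H(Y^k|X^k,E^k)\big)&\ge I(X;B|U)-I(X;E|U)+H(Y|X,E)-\eta.
\end{align*}
By Proposition~\ref{prop:tree}, the pair $(k[R_1-\eta]^+,k[R_2-\eta]^+)$ is $P_{X^k}$-achievable for the channel $W^k$ with feedback $Y^k$. A code for $W^k$ with tolerance $\delta$ is a code for $W$ that consults the feedback once every $k$ symbols. Its error probability and leakage are unchanged, its rates are at least $R_j-\eta-\delta$, and its average input distribution is within $2\delta$ of $P_X$. Let $\delta\to0$.
\end{IEEEproof}

\subsection{Outer Bound}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:outer}]
Take a code, possibly randomized, that satisfies \eqref{eq:code} and \eqref{eq:dist} with $\delta\le1/2$. Let $(X,B,E)\sim\bar PW$, and let $A=(M,X^n,Y_1^n,Y_2^n)$. The joint law of the message, inputs, and observations is
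\begin{align*}
P_M(m)\prod_{i=1}^nP(x_i|m,x^{i-1},y_1^{i-1},y_2^{i-1})\,W(b_i,e_i|x_i),
\end{align*}
in which the states occur only in the factors $W$. Given $A$, the pairs $(S_{1,i},S_{2,i})$ are therefore independent, with laws $P_{S_1S_2|XY_1Y_2}(\cdot|X_i,Y_{1,i},Y_{2,i})$.

\textbf{Distortion Bounds}: By this conditional law, no estimator based on $A$ improves on \eqref{eq:est}. Thus $D_j+\delta\ge\Delta_j(\bar P)$.

\textbf{Bound on $R_1+R_2$}: By Fano's inequality, memorylessness, and concavity,
\begin{align*}
(1-\delta)\log|\mathcal M|-H_b(\delta)&\le I(M;B^n)\le\sum_{i=1}^n\big(H(B_i)-H(B_i|M,B^{i-1},X_i)\big)\\
&=\sum_{i=1}^nI(X_i;B_i)\le nI(X;B).
\end{align*}

\textbf{Bound on $R_2$}: We have
\begin{align*}
(1-\delta)\log|\mathcal M_2|-H_b(\delta)&\le I(M_2;B^n,E^n)\overset{(a)}{\le}\delta+H(B^n|E^n)-H(B^n|A,E^n)\\
&\overset{(b)}{\le}\delta+\sum_{i=1}^n\big(H(B_i|E_i)-H(S_{1,i}|X_i,Y_{1,i},E_i)\big)\overset{(c)}{\le}\delta+nK(\bar P).
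\end{align*}
Step $(a)$ uses the secrecy constraint and the fact that $A$ contains $M_2$. Step $(b)$ uses $H(B^n|A,E^n)=H(S_1^n|A,S_2^n)$ and the conditional law of the states. Step $(c)$ holds because the first entropy is concave, and the second linear, in $P_{X_i}$.

Divide both rate bounds by $n$, and let $\delta\to0$ along a sequence on which $\bar P$ converges. By continuity, the limit $P_X$ satisfies \eqref{eq:D}, \eqref{eq:sum}, and \eqref{eq:K}. The same compactness argument extends the conclusion to limits of achievable tuples.
\end{IEEEproof}

\end{document}
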